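\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title[Higher-order perturbation for off-grid targets]{Higher-Order Perturbation for Off-Grid Radar Targets: The Threshold $1/\pi$ and an Ingham Inequality with Polynomial Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The perturbation method of Fannjiang and Tseng for off-grid radar targets is carried to arbitrary order, and the offsets that it can correct are determined. With the best choice of order and bandwidth, the worst-case amplitude error of the support-constrained fit at noise level $\ep$ is of order $\ep\sqrt{\log(1/\ep)}$ if the offsets are bounded by less than $1/\pi$ of the grid spacing. It stays bounded away from zero if they may exceed $1/\pi$. The barrier disappears when the support constraint is dropped. For Spotlight SAR the correctable offsets form a disc or a diamond, according to the sampling scheme. The dictionaries involved are exponentially ill conditioned. Stability is derived instead from an Ingham inequality for exponential sums with polynomial coefficients, which holds for arbitrary separated frequencies, on a sharp range, with a constant independent of the degree.
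\end{abstract}
\maketitle

\section{Introduction}
Compressed sensing (CS) treats a radar scene as a sparse vector on a grid. Real scatterers lie between grid points, and the resulting gridding error can be far larger than the measurement noise \cite{CSPC}. The simplest remedy is to expand each echo in its offset from the grid and to add the derivative to the dictionary \cite{ETS,FT}. The model stays linear, and once the occupied cells are known a single least squares problem returns amplitudes and offsets.

Fannjiang and Tseng \cite{FT} developed this approach for chirp radar and for synthetic aperture radar (SAR). Both of their algorithms, SCOMP and LOT, end with a least squares fit in which the correction is confined to the occupied cells. They point out a conflict in the choice of $Q$, the product of bandwidth and grid spacing \cite[Remark 2]{FT}. Their coherence guarantee for $s$ targets needs $Q$ of order $s$, whereas the term neglected for an offset $\xi$ has order $(Q\xi)^2$. In their ranging example the remaining gridding error is $14.5\%$ for $Q=1$ and $64.5\%$ for $Q=2$. Other analyses also stop at first order \cite{DP,TYN,YZX}, and a second order model is used in \cite{HSZ}. Gridless methods \cite{CF,LF,Moi,TBSR} avoid the issue by giving up the finite linear model.

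Can the conflict be resolved by keeping more terms of the expansion? We show that it can if the offsets are below $1/\pi$ of a cell, and that it cannot if they are larger, whatever the order and the bandwidth (Theorem \ref{thm:pi}).

The constant is easy to explain. Following an offset $\xi$ takes $r\approx\pi Q\xi$ terms, by the rule of $\pi$ polynomials per wavelength \cite{GO}, and the data have room for only $Q$ terms per cell. It is less clear that all this room can be used. When $r$ is proportional to $Q$ the dictionary is exponentially ill conditioned, so an argument based on its least singular value would multiply the noise by $e^{cr}$.

Our main tool is an extension of Ingham's inequality \cite{Ing} which shows that the ill conditioning is confined to the two ends of the observation interval (Theorem \ref{thm:ing}). For a fixed $r$, Ingham inequalities with multiple or clustered frequencies are known up to the critical density \cite{AM,BKL}; see \cite{BD} for confluent Vandermonde matrices. Their constants depend on $r$. Ours does not, and it tends to one as the bandwidth grows. The closest result that is uniform in the degree is Rakhmanov's theorem on polynomials bounded at equally spaced points \cite{Rak}. It corresponds to equally spaced frequencies, and the critical curve in Theorem \ref{thm:ing} already appears there. Our proof uses H\"ormander's estimate with a singular weight, a standard method in interpolation theory \cite{BO} which has been applied to unbounded multiplicities in the Fock space \cite{BHKM}. The new step is to transplant the extremal weight from the lattice to an arbitrary separated set without loss.

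Section \ref{sec:mono} treats radar ranging, including recovery from random time samples with unknown support (Corollary \ref{cor}). Section \ref{sec:sar} gives the thresholds for Spotlight SAR (Theorem \ref{thm:sar}), and Section \ref{sec:con} concludes. The proofs are in the appendices.

\section{Monostatic signal model}\label{sec:mono}
We start from the linear chirp model of \cite{FT}. Measure delays in grid cells, divide the echo by the transmitted chirp, and replace the normalized time $\bar t\in[0,1]$ by $t=Q(\bar t-1/2)$. The data become
\begin{equation}\label{model}
Y(t)=\sum_{k=1}^sX_ke^{-2\pi i(x_k+\xi_k)t}+E(t),\qquad t\in I=[-Q/2,Q/2].
\end{equation}
Here $x_k$ is the grid point, or \emph{node}, assigned to the $k$-th target, $|\xi_k|\le\xi_0$ is its offset, $X_k$ is its reflectivity times a phase factor, and $E$ is noise. In \cite{FT} the nodes and $Q$ are integers. We allow any $Q>0$ and any real nodes that are $\Delta$-separated, meaning that $|x_k-x_l|\ge\Delta$ for $k\ne l$. For functions on $I$ we write $\|f\|^2=Q^{-1}\int_I|f|^2$. The letters $C,c$ denote positive constants that may change from line to line.

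\subsection{Perturbation of higher order}
For an integer $r\ge1$ let $\cV$ be the space of functions
\begin{equation}\label{f}
f(t)=\sum_{k=1}^sp_k(t)e^{-2\pi ix_kt},\qquad p_k\text{ a polynomial of degree less than }r.
\end{equation}
The polynomials are determined by $f$. The \emph{support-constrained fit} is the orthogonal projection of $Y$ onto $\cV$. From its polynomials $\hat p_k$ we read off
\begin{equation}\label{read}
\hat X_k=\hat p_k(0),\qquad \hat X_k'=\frac{i}{2\pi}\hat p_k'(0).
\end{equation}
These estimate $X_k$ and $X_k'=\xi_kX_k$, and their ratio estimates the offset. The case $r=1$ is the uncorrected model. The case $r=2$ is, up to normalization, the last step of SCOMP and LOT for the matrix $[\mathbf F\ \mathbf G]$ of \cite{FT}, with complete data and the correct support.

Stability of the fit is governed by the following inequality.

\begin{theorem}\label{thm:ing}
Let $\lambda>0$ and $0<\theta\le1$.

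\textup{(a)} Suppose $\lambda^2+\theta^2<1$. There is $C=C(\lambda,\theta)$ such that, for all $\Delta$-separated nodes and all $1\le r\le\lambda Q\Delta$, every function \eqref{f} satisfies
\begin{equation}\label{ing}
\sum_{k=1}^s\int_{-\theta Q/2}^{\theta Q/2}|p_k(t)|^2\,dt\le A\int_{-Q/2}^{Q/2}|f(t)|^2\,dt
\end{equation}
with $A=1+C(Q\Delta)^{-1/2}$.

\textup{(b)} Suppose $\lambda^2+\theta^2>1$. There is $c=c(\lambda,\theta)>0$ such that, if $Q\Delta$ is large, $r\ge\lambda Q\Delta$, and \eqref{ing} holds for all functions \eqref{f} with nodes in $\Delta\ZZ$, then $A\ge e^{cQ\Delta}$.
\end{theorem}

See Appendix \ref{app:ing} for the proof. Part (b) with $\theta=1$ shows that the dictionary is exponentially ill conditioned for every $\lambda>0$, even if the columns belonging to each cell are orthonormalized. The estimates \eqref{read}, however, involve only the center of $I$.

To use this, let $P_j$ be the Legendre polynomials. The numbers $\kappa_j=(2j+1)P_j(0)^2$ vanish for odd $j$ and tend to $4/\pi$ along even $j$, and $P_j'(0)=jP_{j-1}(0)$. Expand each $p_k$ in the Legendre basis of $[-\theta Q/2,\theta Q/2]$, with $\theta=\frac12\sqrt{1-\lambda^2}$. The Cauchy--Schwarz inequality and \eqref{ing} give
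\begin{equation}\label{point}
\sum_k|p_k(0)|^2+\frac{Q^2}{r^2}\sum_k|p_k'(0)|^2\le C(\lambda)\,r\,\|f\|^2
\qquad\text{if }r\le\lambda Q\Delta,\ \lambda<1.
\end{equation}
The factor $r$ is needed even for one node.

\begin{remark}
For $r=1$, \eqref{point} is Ingham's inequality on its full range $Q\Delta>1$. At the other extreme, take $f(t)=p(t)s^{-1/2}\sum_{k=1}^se^{-2\pi ikt}$ and let $s\to\infty$. Then \eqref{ing} bounds $\int_{|t|\le\theta Q/2}|p|^2$ by $A\sum_{j\in I\cap\ZZ}|p(j)|^2$, which is a mean square counterpart of the theorem in \cite{Rak}.
\end{remark}

\subsection{Correctable offsets}
For $0\le\zeta<1$ put
\[
\gamma(\zeta)=\frac{\zeta\exp\sqrt{1-\zeta^2}}{1+\sqrt{1-\zeta^2}}.
\]
This function is increasing, less than $1$, and at most $e\zeta/2$.

\begin{theorem}\label{thm:fit}
Let the nodes be $\Delta$-separated, let $\lambda<1$, and suppose
\[
\pi Q\xi_0<r\le\lambda Q\Delta .
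\]
With $\gamma=\gamma(\pi Q\xi_0/r)$, the support-constrained fit satisfies
\begin{equation}\label{err}
\|\hat X-X\|_2+\frac Qr\|\hat X'-X'\|_2\le C(\lambda)\sqrt r\,\Big(\|E\|+\frac{\gamma^r}{(1-\gamma)^2}\|X\|_2\Big).
\end{equation}
\end{theorem}

This is proved in Appendix \ref{app:fit}. The constant does not depend on the number of targets.

\begin{remark}
The bandwidth enters the stability condition only through $Q\Delta$, so the theorem covers the low-$Q$ regime that the coherence bound of \cite{FT} does not reach. For $Q=1$, $\Delta\ge3$ and $\xi_0=1/2$ one may take any $2\le r\le2\Delta/3$, and then $\gamma^r\le(e\pi/4r)^r$. For large $Q$ one may allow any $\xi_0<\Delta/\pi$. Thus one empty cell between targets is enough to correct all offsets up to half a cell.
\end{remark}

We now allow arbitrary sets of occupied cells and optimize the design. Let
\begin{equation}\label{minimax}
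\cE(\ep)=\inf_{r,Q}\ \sup\ \|\hat X-X\|_2,
\end{equation}
where the supremum is over all finite sets of integer nodes and all scenes and noises with $|\xi_k|\le\xi_0$, $\|X\|_2\le1$ and $\|E\|\le\ep$.

For comparison we also consider the \emph{unconstrained fit}. It projects $Y$ onto the closed span of all $t^je^{-2\pi ikt}$ with $j<r$ and $k\in\ZZ$. For $r<Q$, \eqref{point} shows that \eqref{read} extends to this span by continuity. Define $\cE_{\rm free}(\ep)$ by \eqref{minimax} for this fit, with $r<Q$ and with $X$ extended by zero to the empty cells.

\begin{theorem}\label{thm:pi}
Let $0<\xi_0<1/2$. The following hold for all $0<\ep\le1/2$, with positive constants depending only on $\xi_0$.

\textup{(a)} If $\xi_0<1/\pi$, then $c\,\ep\sqrt{\log(1/\ep)}\le\cE(\ep)\le C\ep\sqrt{\log(1/\ep)}$.

\textup{(b)} If $\xi_0>1/\pi$, then $\cE(\ep)\ge c$.

\textup{(c)} In all cases $\cE_{\rm free}(\ep)\le C\ep\sqrt{\log(1/\ep)}$.

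\noindent The upper bounds are attained with an integer $Q$ of order $\log(1/\ep)$.
\end{theorem}

The proof is in Appendix \ref{app:pi}.

\begin{remark}
The value $\xi_0=0.4$ used in the simulations of \cite{FT} exceeds $1/\pi\approx0.318$. In this range, imposing the true support is harmful in the worst case: the columns of the empty cells help to absorb the part of an echo that its own cell cannot represent. Part (b) is a statement about all scenes, and it does not conflict with good performance on scenes whose targets are a few cells apart.
\end{remark}

\subsection{Random time samples}
Suppose next that the set $S\subset\{1,\dots,n\}$ of occupied cells is unknown, and index the targets by their cells. We observe $Y_j=Y(t_j)$ at independent uniform times $t_1,\dots,t_m\in I$, with $m^{-1}\sum_j|E(t_j)|^2\le\ep^2$. Like LOT, the following procedure selects cells by thresholding and then fits. It uses the window $W(t)=e^{-\pi t^2/Q}\sin(\pi t)/(\pi t)$.

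\begin{center}
\begin{tabular}{||l||}
\hline
{\bf Algorithm 1.}\quad Thresholding and fit with $r$ terms\\ \hline
Input: $(t_j,Y_j)_{j\le m}$, $s$, $r$.\\
\quad 1) $Z_k=Qm^{-1}\sum_jW(t_j)Y_je^{2\pi ikt_j}$ for $k=1,\dots,n$.\\
\quad 2) $\hat S=$ the indices of the $s$ largest $|Z_k|$.\\
\quad 3) Minimize $\sum_j|Y_j-f(t_j)|^2$ over the functions \eqref{f} with nodes $\hat S$.\\
Output: $\hat S$ and the estimates \eqref{read}.\\ \hline
\end{tabular}
\end{center}
\medskip

\begin{corollary}\label{cor}
Let $\pi\xi_0<\lambda<1$. There are $C,c>0$, depending only on $\xi_0$ and $\lambda$, with the following property. Fix a scene, put $X_{\min}=\min_{k\in S}|X_k|$, and let $Q\ge C$, $r=\lfloor\lambda Q\rfloor$ and $0<\beta<1$. If
\[
Q\ep+e^{-cQ}\|X\|_1\le\frac{X_{\min}}C,\qquad m\ge CQ^2\frac{\|X\|_1^2}{X_{\min}^2}\log\frac{nQ}\beta,
\]
then with probability at least $1-\beta$ we have $\hat S=S$ and
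\[
\|\hat X-X\|_2+\|\hat X'-X'\|_2\le C\sqrt Q\,\big(\ep+e^{-cQ}\|X\|_1\big).
\]
\end{corollary}

For bounded dynamic range $m$ is quadratic in $s$ up to logarithms, as it is under the coherence condition of \cite{FT}. But $Q$ now needs to be only logarithmic in $s$, and the gridding error is exponentially small in $Q$.

\section{Spotlight SAR}\label{sec:sar}
The SAR model of \cite{FT} is \eqref{model} with nodes $x_k\in\ZZ^2$, offsets $\xi_k\in\RR^2$, and scalar products in the exponent. The variable $t\in\RR^2$ is the look direction times $\ell\nu$, where $\ell$ is the grid spacing and $\nu\le\nu_*$ is the spatial frequency. With full frequency diversity we take $t$ uniform on $(Q/2)K$, where $K$ is one of two bodies.
\begin{itemize}
\item For scheme A of \cite{FT}, with uniform looks and frequency density $2\nu/\nu_*^2$, the body $K$ is the unit disc and $Q=2\ell\nu_*$.
\item For scheme B, $K=[-1,1]^2$.
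\end{itemize}
Put $|\xi|_K=\max_{\tau\in K}\xi\cdot\tau$. This is the Euclidean norm for scheme A and the $\ell^1$ norm for scheme B.

The polynomials in \eqref{f} now have total degree less than $r$, so that $r=2$ gives the matrix $[\mathbf F\ \mathbf G\ \mathbf H]$. The norm $\|\cdot\|$ is the root mean square over $(Q/2)K$. Let the offsets range over a compact convex neighborhood $D\subset(-1/2,1/2)^2$ of the origin, and define $\cE(\ep)$ by \eqref{minimax}.

\begin{theorem}\label{thm:sar}
For either scheme and all $0<\ep\le1/2$ the following hold, with positive constants depending only on $D$.

\textup{(a)} If $\max_{\xi\in D}|\xi|_K<1/\pi$, then $\cE(\ep)\le C\ep\log(1/\ep)$.

\textup{(b)} If $\max_{\xi\in D}|\xi|_K>1/\pi$, then $\cE(\ep)\ge c$.
\end{theorem}

This too is proved in Appendix \ref{app:pi}. The correctable offsets fill a disc of area $1/\pi$ for scheme A and a diamond of area $2/\pi^2$ for scheme B. The corners of the square band make the echoes harder to approximate, and they leave room for no additional terms.

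\section{Conclusion}\label{sec:con}
Raising the order resolves the conflict between stability and gridding error for offsets below $1/\pi$ of a cell. It does so with a logarithmic number of terms and uniformly in the number of targets. Beyond $1/\pi$ no choice of order and bandwidth succeeds for all scenes. This barrier belongs to the support-constrained polynomial fit. We claim no such limit for the nonlinear refinement in \cite{FT} or for gridless methods.

We have not settled the endpoint $\xi_0=1/\pi$, nor analyzed the greedy selection rule of SCOMP at high order. The threshold for SAR with partial frequency diversity, where the point $t=0$ lies outside the observed band, also remains open.

\appendix
\section{Proof of Theorem \ref{thm:ing}}\label{app:ing}
Write $z=x+iy$. By scaling we assume $\Delta=1$.

\subsection{A periodic weight}
Fix $0<\lambda<1$, and put $\theta_0=\sqrt{1-\lambda^2}$ and $\Gamma=\{x\in\RR:|\sin\pi x|\ge\lambda\}$. For $z\notin\Gamma$ the number $v=\cos\pi z$ lies off $[-\theta_0,\theta_0]$. Let $R=\sqrt{v^2-\theta_0^2}$ be the branch with $R\sim v$ at infinity, and set
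\[
U(z)=U_\lambda(z)=\log\Big|\frac{v+R}{\theta_0}\Big|+\frac\lambda2\log\Big|\frac{R-\lambda v}{R+\lambda v}\Big|.
\]
Put $U=0$ on $\Gamma$.

\begin{lemma}\label{lem:U}
The function $U$ is subharmonic on $\CC$, $1$-periodic, even in $x$ and in $y$, continuous off $\ZZ$, and harmonic off $\ZZ\cup\Gamma$. Moreover:
\begin{enumerate}
\item $U-\lambda\log|z|$ is harmonic near $0$, and $U-\pi|y|$ is bounded away from $\ZZ$.
\item $U<0$ on $\RR\setminus\Gamma$.
\item If $0<\theta<\theta_0$, there is $0<\delta<1/2$ such that $U\ge\pi\theta|y|$ for $|x-1/2|\le\delta$.
\item If $\theta>\theta_0$, there is $y_0>0$ such that $U<\pi\theta y$ for $0<y\le y_0$.
\item If an entire function $G$ satisfies $|G|\le Me^{\pi Q|y|}$ and vanishes to order at least $\lambda Q$ at every integer, then $|G|\le Me^{QU}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The boundary values of $R$ on the cut are imaginary, so both logarithms tend to zero there. The symmetries hold because $R$ is odd in $v$ and commutes with conjugation. We have $R^2-\lambda^2v^2=-\theta_0^2\sin^2\pi z$, and $R=\lambda v$ at $v=\pm1$. Hence $R+\lambda v$ never vanishes, and $R-\lambda v$ vanishes only at the integers, to second order. This gives harmonicity and (1).

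The derivative in $v$ of the analytic function with real part $U$ is $R/(v^2-1)$. It is negative for $\theta_0<v<1$, which gives (2). The chain rule gives
\begin{equation}\label{grad}
U_y+iU_x=\pi\Big(1-\frac{\lambda^2}{\sin^2\pi z}\Big)^{1/2},\qquad y>0.
\end{equation}
The root is the principal one, since the radicand avoids $(-\infty,0]$ for $y>0$ and the left side tends to $\pi$ as $y\to\infty$. Thus $U_y>0$ for $y>0$. The functions $U(x+i(|y|+a))$, $a>0$, are therefore subharmonic, and they decrease to $U$ as $a\downarrow0$. So $U$ is subharmonic.

On the line $x=1/2$ the right side of \eqref{grad} is $\pi(1-\lambda^2/\cosh^2\pi y)^{1/2}\ge\pi\theta_0$. Since $\sin^{-2}\pi z$ is uniformly continuous on $|x-1/2|\le1/4$, and $U=0$ on a real neighborhood of $1/2$, (3) follows. For $0<x<1/2$ and $y>0$ the radicand has positive imaginary part, so $U_x>0$. Hence $U(x+iy)\le U(1/2+iy)=\pi\theta_0y+o(y)$ as $y\downarrow0$, which gives (4).

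In (5), the function $\log|G|-QU$ extends subharmonically to $\CC\setminus\Gamma$ by (1). It is bounded above away from $\ZZ$, and hence also on small discs about the integers. On $\Gamma$ it is at most $\log M$. The extended maximum principle \cite{Ran}, with infinity as the exceptional boundary point, completes the proof.
\end{proof}

\subsection{Arbitrary separated nodes}
\begin{lemma}\label{lem:u}
Let $x_1<\dots<x_s$ be $1$-separated. There is a subharmonic function $u\le\pi|y|$ on $\CC$ such that, for every $k$, we have $u=\lambda\log|z-x_k|+O(1)$ near $x_k$ and
\begin{equation}\label{comp}
u(z)\ge U(z-x_k)\qquad\text{for }|x-x_k|\le1/2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $V$ be the Poisson extension of one period of $U$:
\[
V(z)=\frac1\pi\int_{-1/2}^{1/2}\frac{|y|\,U(\tau)}{(x-\tau)^2+y^2}\,d\tau\quad(y\ne0),\qquad V(x)=U(x)\mathbf 1_{|x|\le1/2}.
\]
It is continuous as a map into $[-\infty,0]$ and even in $x$. For fixed $y$ it is nondecreasing in $|x|$ on $|x|\ge1/2$. The function $U-\pi y$ is bounded and harmonic on each half plane $y\ge a>0$. Letting $a\downarrow0$ in its Poisson representation, by monotone convergence, we obtain
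\begin{equation}\label{poisson}
U(z)=\pi|y|+\sum_{j\in\ZZ}V(z-j)\le\pi|y| .
\end{equation}
Define
\[
u(z)=\pi|y|+\sum_{k=1}^sV(z-x_k).
\]
Then $u\le\pi|y|$, and by \eqref{poisson} the difference $u(z)-U(z-x_k)$ is bounded near $x_k$.

Let $|x-x_k|\le1/2$. For $j\ne0$ we have $|x-x_{k+j}|\ge|x-x_k-j|\ge1/2$, so $V(z-x_{k+j})\ge V(z-x_k-j)$. The terms of \eqref{poisson} that correspond to no node are nonpositive. This proves \eqref{comp}, and equality holds there for real $z$. If instead $x$ has distance at least $1/2$ from all nodes, the $j$-th node on either side has distance at least $j-1/2$ from $x$. The same comparison then gives
\begin{equation}\label{comp2}
u(z)\ge U(1/2+iy)\ge0 .
\end{equation}

The function $u$ is upper semicontinuous, and harmonic off $\RR$. It remains to check the local submean inequality at real points. At a point with $|x-x_k|<1/2$, the subharmonic function $U(\cdot-x_k)$ equals $u$ and lies below $u$ nearby, so the inequality holds. At any other real point $u=0$, and $u\ge0$ nearby by \eqref{comp}, \eqref{comp2} and Lemma \ref{lem:U}(3).
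\end{proof}

\subsection{From a weight to an inequality}
We use the following form of H\"ormander's theorem \cite[Theorem 2.2.1$'$]{Hor}.

\begin{proposition}\label{prop:H}
Let $\Phi\not\equiv-\infty$ be plurisubharmonic on $\CC^d$. Let $\Psi$ be smooth, with complex Hessian bounded below by a continuous function $b>0$. For every smooth $\bar\partial$-closed $(0,1)$-form $\alpha$ for which the right side below is finite, there is $w\in L^2_{\rm loc}$ with $\bar\partial w=\alpha$ and
\[
\int_{\CC^d}|w|^2e^{-\Phi-\Psi}\le2\int_{\CC^d}b^{-1}|\alpha|^2e^{-\Phi-\Psi}.
\]
\end{proposition}

The next lemma includes $d=2$ for use in Theorem \ref{thm:sar}.

\begin{lemma}\label{lem:dbar}
Let $d\in\{1,2\}$, $0<\theta\le q<1$, $0<\delta<1/2$ and $Q\ge1$. Let the nodes in $\RR^d$ satisfy $|x_k-x_l|_\infty\ge1$ for $k\ne l$. Suppose a plurisubharmonic function $\phi$ on $\CC^d$ satisfies, for every $k$,
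\begin{itemize}
\item[(i)] $\phi\le\pi qQ|y|$ everywhere;
\item[(ii)] $\phi\le(r+d-1)\log|z-x_k|+O(1)$ near $x_k$;
\item[(iii)] $\phi\ge\pi\theta Q|y|$ whenever $1/2-\delta\le|x-x_k|_\infty\le1/2$.
\end{itemize}
Then every function \eqref{f} satisfies, with $C=C(q,\delta)$,
\[
\sum_k\int_{|t|\le\theta Q/2}|p_k|^2\le(1+CQ^{-1/2})\int_{|t|\le Q/2}|f|^2 .
\]
\end{lemma}

\begin{proof}
Denote the left side by $M^2$ and put
\[
g_k(z)=\int_{|t|\le\theta Q/2}\overline{p_k(t)}\,e^{-2\pi i(z-x_k)\cdot t}\,dt .
\]
By Plancherel's theorem,
\begin{equation}\label{pl}
\sum_k\int_{\RR^d}|g_k(x+iy)|^2dx\le e^{2\pi\theta Q|y|}M^2 .
\end{equation}
Take a smooth $0\le\chi\le1$ that is supported in $|x|_\infty<1/2$ and equals $1$ for $|x|_\infty\le1/2-\delta$. Put $G(z)=\sum_k\chi(x-x_k)g_k(z)$. The summands have disjoint supports, and $\bar\partial G$ is supported where (iii) applies.

Let $\sigma=\pi(1-q)Q$ and $\psi=(1+\sigma^2|y|^2)^{1/2}$. The complex Hessian of $2\psi$ is at least $\sigma^2\psi^{-3}/2$. Proposition \ref{prop:H}, (iii) and \eqref{pl} give $w$ with $\bar\partial w=\bar\partial G$ and
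\[
\int_{\CC^d}|w|^2e^{-2\phi-2\psi}\le C\sigma^{-2}M^2\int_{\RR^d}\psi^3e^{-2\psi}\,dy\le CQ^{-2-d}M^2 .
\]
The function $H=G-w$ is entire. Near $x_k$ the function $w$ is holomorphic, and by (ii) $|w|^2|z-x_k|^{-2(r+d-1)}$ is integrable there. So $w$ vanishes to order at least $r$ at $x_k$. Thus $H$ and $g_k$ have the same derivatives of order less than $r$ at $x_k$.

By (i), $\phi+\psi\le\pi Q|y|+1$, whence
\begin{equation}\label{w}
\int_{\CC^d}|w|^2e^{-2\pi Q|y|}\le CQ^{-2-d}M^2 .
\end{equation}
Together with \eqref{pl} this shows that $|H|^2e^{-2\pi Q|y|}$ is integrable. The submean inequality then gives $H\in L^2(\RR^d)$ and $H=O(e^{\pi Q|y|})$. By the Paley--Wiener theorem, $H(z)=\int\eta(t)e^{-2\pi iz\cdot t}dt$ with $\eta\in L^2$ supported in $|t|\le Q/2$.

Since $\int|H(x+iy)|^2dx=\int|\eta|^2e^{4\pi y\cdot t}dt$, the average of this quantity over a ball $|y|\le\rho$ is at least $\|\eta\|_{L^2}^2$. Take $\rho=Q^{-3/2}$. By \eqref{pl}, \eqref{w} and the triangle inequality,
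\[
\|\eta\|_{L^2}\le e^{\pi Q\rho}\big(1+C\rho^{-d/2}Q^{-1-d/2}\big)M\le(1+CQ^{-1/2})M .
\]
Finally, the matching of derivatives gives
\[
\int\eta f=\sum_k\Big[p_k\Big(\frac{i\partial}{2\pi}\Big)H\Big](x_k)
=\sum_k\Big[p_k\Big(\frac{i\partial}{2\pi}\Big)g_k\Big](x_k)=M^2 .
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Completion of the proof}
(a) Note that $Q\ge r/\lambda>1$. Choose $0<q<1$ with $\lambda^2+\theta^2<q^2$, and let $u$ be given by Lemma \ref{lem:u} with $\lambda/q$ in place of $\lambda$. Then $\phi=qQu$ satisfies (i). It satisfies (ii) because $\lambda Q\ge r$. It satisfies (iii), for some $\delta$ depending only on $\lambda$ and $\theta$, by \eqref{comp} and Lemma \ref{lem:U}(3) with $\theta/q$ in place of $\theta$. Lemma \ref{lem:dbar} gives \eqref{ing}.

(b) Decreasing $\lambda$ and then $r$, we may assume for large $Q$ that $\lambda<1$, $\lambda^2+\theta^2>1$ and $r=\lceil\lambda Q\rceil+1$. Index the polynomials by their integer nodes, and put $\tau=\theta Q/2$. The Legendre expansion and \eqref{ing} give
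\[
|p_0(\tau)|^2\le\frac{r^2}{2\tau}\int_{-\tau}^{\tau}|p_0|^2\le CQA\int_I|f|^2 .
\]
Hence there is $\eta\in L^2(I)$ with $\|\eta\|_{L^2}^2\le CQA$ and $\int\eta f=p_0(\tau)$ for all $f$ with integer nodes. Its transform $H(z)=\int\eta(t)e^{-2\pi izt}dt$ equals $e^{-2\pi i\tau z}+O(z^r)$ at $0$ and vanishes to order $r$ at the other integers. So $G=H'+2\pi i\tau H$ vanishes to order $r-1\ge\lambda Q$ at every integer, and $|G|\le CQ^2\sqrt A\,e^{\pi Q|y|}$.

Integrate $(He^{2\pi i\tau z})'=Ge^{2\pi i\tau z}$ along the polygonal path through $0$, $iy_0$, $1+iy_0$, $1$. The integral is $-1$. By Lemma \ref{lem:U}(1) and (4), the upper semicontinuous function $U-\pi\theta y$ is negative on this compact path, hence at most $-c$ there. Lemma \ref{lem:U}(5) now gives $1\le CQ^2\sqrt A\,e^{-cQ}$. \qed

\section{Proofs of Theorem \ref{thm:fit} and Corollary \ref{cor}}\label{app:fit}
We use the Jacobi--Anger expansion in Chebyshev polynomials and Kapteyn's inequality \cite[\S\S10.12, 10.14]{DLMF}:
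\begin{equation}\label{JA}
e^{-i\omega\tau}=J_0(\omega)+2\sum_{j\ge1}(-i)^jJ_j(\omega)T_j(\tau),\qquad
|J_j(\omega)|\le\gamma(\zeta)^j\quad\text{if }|\omega|\le\zeta j .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:fit}]
Put $\omega_k=\pi Q\xi_k$ and $\tau=2t/Q$. Let $q_k(t)$ be the sum of the terms with $j<r$ in the expansion \eqref{JA} of $e^{-2\pi i\xi_kt}$, and let $Y_r=\sum_kX_kq_k(t)e^{-2\pi ix_kt}\in\cV$. Then
\begin{equation}\label{tail}
Y-Y_r=E+2\sum_{j\ge r}(-i)^jT_j(2t/Q)\sum_kX_kJ_j(\omega_k)e^{-2\pi ix_kt}.
\end{equation}
By \cite{MV}, $\|\sum_kb_ke^{-2\pi ix_kt}\|^2\le(1+(Q\Delta)^{-1})\|b\|_2^2\le2\|b\|_2^2$. Therefore
\[
\|Y-Y_r\|\le\|E\|+\frac{2\sqrt2\,\gamma^r}{1-\gamma}\|X\|_2 .
\]
The projection of $Y-Y_r$ onto $\cV$ has polynomials $\hat p_k-X_kq_k$ and no larger norm, so \eqref{point} bounds their values and derivatives at $0$. Since $|T_j(0)|\le1$ and $|T_j'(0)|\le j$, we also have
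\[
|q_k(0)-1|\le\frac{2\gamma^r}{1-\gamma},\qquad |q_k'(0)+2\pi i\xi_k|\le\frac{4r\gamma^r}{Q(1-\gamma)^2}.
\]
The triangle inequality gives \eqref{err}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The Fourier transform of $W$ is the convolution of $\mathbf 1_{[-1/2,1/2]}$ with $\sqrt Qe^{-\pi Qx^2}$. Hence $\int_IW(t)e^{-2\pi ixt}dt$ is $1+O(e^{-cQ})$ for $|x|\le1/3$ and $O(e^{-cQ})$ for $|x|\ge2/3$. As $\xi_0<1/3$, the noiseless part of $Z_k$ has mean $X_k+O(e^{-cQ}\|X\|_1)$, where $X_k=0$ off $S$. It is an average of $m$ independent variables bounded by $Q\|X\|_1$. The noise changes $Z_k$ by at most $Q\ep$. Hoeffding's inequality and a union bound give $\max_k|Z_k-X_k|<X_{\min}/2$, and hence $\hat S=S$, with probability at least $1-\beta/2$.

A sum of $N$ exponentials with real frequencies satisfies $\sup_I|f|\le CN\|f\|$ with an absolute constant \cite{Erd,Kos}. Letting frequencies coalesce, we get the same bound on $\cV$ with $N=sr$. Write $\|f\|_m^2=m^{-1}\sum_j|f(t_j)|^2$. By the matrix Chernoff bound \cite[Theorem 1]{CDL}, the inequality $\|f\|^2\le2\|f\|_m^2$ holds on all of $\cV$ except with probability $2Ne^{-cm/N^2}$. This is at most $\beta/2$, since $\|X\|_1\ge sX_{\min}$ and $r\le Q$.

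On both events the fitted function $\hat f$ satisfies, by \eqref{tail},
\[
\|\hat f-Y_r\|\le\sqrt2\,\|Y-Y_r\|_m\le C(\ep+e^{-cQ}\|X\|_1).
\]
Here we used that $\pi Q\xi_0/r$ stays below a constant less than $1$ for large $Q$. We conclude as in the previous proof.
\end{proof}

\section{Proofs of Theorems \ref{thm:pi} and \ref{thm:sar}}\label{app:pi}
We treat both dimensions together, taking $K=[-1,1]$ and $D=[-\xi_0,\xi_0]$ when $d=1$.

\begin{lemma}\label{lem:many}
If $r>Q$, the supremum in \eqref{minimax} is infinite for every $\ep>0$.
\end{lemma}

\begin{proof}
Let $d=1$. The average over $a\in(0,1)$ of the number of points in $(a+\ZZ)\cap I$ is $Q$, so for some such $a$ there are at most $r-1$ of them. Let $p$ have degree less than $r$, vanish at these points, and satisfy $p(0)=1$. The function
\[
f_s(t)=p(t)\,s^{-1/2}\sum_{k=1}^se^{-2\pi ik(t-a)}
\]
has $\sum_k|p_k(0)|^2=1$. Its squared modulus is $|p|^2$ times the Fej\'er kernel centered on $a+\ZZ$, so $\|f_s\|\to0$. For a scene on the nodes $1,\dots,s$, the two noises $\pm\ep f_s/\|f_s\|$ produce estimates at distance $2\ep/\|f_s\|$ from each other. For $d=2$ use the same function of the first coordinate, whose marginal distribution has bounded density on $I$.
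\end{proof}

Let $k_r$ be the reproducing kernel at $0$ for the polynomials of degree less than $r$ in $L^2(K,d\tau/|K|)$. For a single noiseless target of amplitude $1$ and offset $\xi$, the fit returns $\hat X=h_r(\pi Q\xi/r)$, where
\[
h_r(\zeta)=\frac1{|K|}\int_Kk_r(\tau)e^{-ir\zeta\cdot\tau}d\tau .
\]

\begin{lemma}\label{lem:one}
As $r\to\infty$, $\int_{|\zeta|_K>1}|h_r|^2d\zeta\to0$.
\end{lemma}

\begin{proof}
By Plancherel's theorem, $\int_{\RR^d}|h_r|^2=(2\pi/r)^dk_r(0)/|K|$. For the interval, the square and the disc, respectively, $k_r(0)$ equals
\[
\sum_{j<r}\kappa_j\sim\frac{2r}\pi,\qquad
\sum_{j+l<r}\kappa_j\kappa_l\sim\frac{2r^2}{\pi^2},\qquad
\sum_{2j<r}(2j+1)=\lceil r/2\rceil^2 .
\]
For the disc we used that $k_r$ is radial and that the polynomials $\sqrt{2j+1}\,P_j(2|\tau|^2-1)$ are orthonormal. So $\int|h_r|^2$ tends to $2$, $2$ and $\pi$. In each case this is the measure of $\{|\zeta|_K<1\}$.

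Let $0<|\zeta|_K<1$. Apply \eqref{JA} in the variable $\zeta\cdot\tau/|\zeta|_K$. It shows that $e^{-ir\zeta\cdot\tau}$ is within $Ce^{-cr}$ of a polynomial of degree less than $r$, uniformly on $K$. Thus $|h_r(\zeta)-1|\le C(1+k_r(0)^{1/2})e^{-cr}\to0$. By Fatou's lemma the set $\{|\zeta|_K<1\}$ carries all of the limiting mass.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:pi}(b) and \ref{thm:sar}(b)]
By Lemma \ref{lem:many} we may assume $r\le Q$. Then $(\pi Q/r)D\supset\pi D$, so the supremum in \eqref{minimax} is at least
\[
b_r=\max_{\pi D}|h_r-1| .
\]
Each $b_r$ is positive, because $h_r$ is analytic and square integrable. The set $\pi D$ contains an open set on which $|\zeta|_K>1$, so $\liminf b_r\ge1$ by Lemma \ref{lem:one}. Hence $\inf_rb_r>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pi}(a)]
For the upper bound fix $\lambda\in(\pi\xi_0,1)$. Apply Theorem \ref{thm:fit} with $\Delta=1$, $Q=\lceil C\log(1/\ep)\rceil$ and $r=\lfloor\lambda Q\rfloor$.

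For the lower bound we may again assume $r\le Q$, and the error is again at least $b_r>0$. We have $|h_r-1|\le e^{Cr}$ on the complex disc $|\zeta|\le4$. For large $r$, Lemma \ref{lem:one} gives a point of $[2,3]$ where $|h_r-1|\ge1/2$. The two-constants theorem \cite{Ran} in the disc slit along $\pi D$ yields $b_r\ge ce^{-Cr}$. On the other hand, for one target the two noises of norm $\ep$ proportional to $\pm k_r(2t/Q)$ force an error of at least $\ep k_r(0)^{1/2}\ge c\ep\sqrt r$. For every $r$, the larger of these two bounds is at least $c\ep\sqrt{\log(1/\ep)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pi}(c)]
Fix $\lambda$ with $\sin\pi\xi_0<\lambda<1$, and let $r=\lceil\lambda Q\rceil+1$. For large $Q$ we have $r\le\frac12(1+\lambda)Q$, so by \eqref{point} the linear map $Y\mapsto\hat X\in\ell^2(\ZZ)$ has norm at most $C\sqrt Q$. It remains to bound the error when $E=0$. Index the targets by their cells.

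For a unit vector $a\in\ell^2(\ZZ)$ write $\sum_ka_k\hat X_k=\int_I\eta Y$, where $\|\eta\|_{L^2}\le C$. Let $H(z)=\int_I\eta(t)e^{-2\pi izt}dt$. Testing on $t^je^{-2\pi ikt}$ shows that $H(k)=a_k$ and that $H'$ vanishes to order $r-1$ at every integer. For a finitely supported unit vector $b$, the function $\sum_kb_kH'(z+k)$ is the transform of $-2\pi it\,\eta(t)\sum_kb_ke^{-2\pi ikt}$, whose $L^1(I)$ norm is at most $CQ^{3/2}$. Apply Lemma \ref{lem:U}(5) and (2) and take the supremum over $b$:
\[
\Big(\sum_k|H'(k+\xi)|^2\Big)^{1/2}\le CQ^{3/2}e^{QU(\xi)}\le Ce^{-cQ},\qquad|\xi|\le\xi_0 .
\]
Consequently
\[
\Big|\sum_ka_k(\hat X_k-X_k)\Big|=\Big|\sum_kX_k\int_0^{\xi_k}H'(k+\xi)\,d\xi\Big|\le Ce^{-cQ}\|X\|_2 .
\]
The total error is therefore at most $C(\sqrt Q\,\ep+e^{-cQ})$. Take $Q=\lceil C\log(1/\ep)\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sar}(a)]
Choose $\pi\max_D|\xi|_K<\lambda<q_1<q<1$. Put $\theta=q-q_1$ and $r=\lfloor\lambda Q\rfloor-1$, with $Q$ large. With $U=U_{\lambda/q_1}$, the function
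\[
\phi(z)=q_1Q\max\{U(z_1),U(z_2)\}+\pi\theta Q|y|
\]
is plurisubharmonic on $\CC^2$. It satisfies (i) of Lemma \ref{lem:dbar} by \eqref{poisson}, and (ii) because $\lambda Q\ge r+1$. It satisfies (iii) because, when $x$ is near the boundary of a cell, one of $U(z_1)$, $U(z_2)$ is nonnegative by Lemma \ref{lem:U}(3). Both bodies $K$ contain the unit disc. Lemma \ref{lem:dbar} and the value of $k_r(0)$ for the disc therefore give
\begin{equation}\label{point2}
\sum_k|p_k(0)|^2\le Cr^2\|f\|^2 .
\end{equation}

Expand $e^{-i\pi Q\xi_k\cdot\tau}$ in the orthonormal polynomials of $K$. These are products of Legendre polynomials for the square and Zernike polynomials for the disc. There are $j+1$ of degree $j$, and each is bounded by $j+1$ on $K$. For large $Q$ we have $\pi Q|\xi_k|_K\le\zeta r$ with a fixed $\zeta<1$. A coefficient of degree $j\ge r$ is at most the distance to the polynomials of degree less than $j$, hence at most $C\gamma(\zeta)^j$ by \eqref{JA}.

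Let $q_k$ be the part of the expansion of degree less than $r$, and define $Y_r$ as in Appendix \ref{app:fit}. By periodicity, $\|\sum_kb_ke^{-2\pi ix_k\cdot t}\|\le C\|b\|_2$. Summing over the omitted basis elements as in \eqref{tail}, we get
\[
\|Y-Y_r\|\le\|E\|+Ce^{-cr}\|X\|_2,\qquad|q_k(0)-1|\le Ce^{-cr}.
\]
Applying \eqref{point2} to the projection of $Y-Y_r$ gives $\|\hat X-X\|_2\le Cr(\ep+e^{-cr})$. Take $Q=\lceil C\log(1/\ep)\rceil$.
\end{proof}

\end{document}
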